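\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\Ru}{R^*_{\rm unc}}
\newcommand{\Rs}{R^*_{\rm sep}}
\newcommand{\Rl}{R^*_{\rm lin}}
\newcommand{\RM}{R_{\rm MN}}
\newcommand{\Rst}{R_{\rm st}}
\newcommand{\qS}{q_{\rm S}}
\newcommand{\qL}{q_{\rm L}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\bV}{\mathbf V}
\DeclareMathOperator{\codim}{codim}

\title{Distinct Cache Capacities: A Converse for Linear Placement, and the Exact Uncoded-Placement Trade-off for Two Capacities when $N\ge K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
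A server with $N$ files serves $K$ users, whose caches have unequal capacities, over a shared link. We determine the minimum worst-case delivery rate under uncoded placement when $N\ge K$ and the capacities take two values. The result holds for all group sizes and all pairs of capacities, and the delivery may be arbitrary. The optimum is attained by memory sharing among explicit \emph{staircase} schemes. The converse builds on a new recursive lower bound, valid for every capacity vector and every linear placement. This bound also gives the exact rate on $K$-dimensional regions of capacity vectors adjacent to the equal-capacity line, for $N\ge K$ and placements that encode each file separately and linearly. There the network behaves as if all caches had one common capacity, namely the weighted mean in which the $k$th smallest cache has weight $K-k+1$. A six-user example shows that the acyclic index coding bound, which is tight for equal capacities under uncoded placement, is not tight for distinct ones.
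\end{abstract}

\section{Introduction}\label{Intro}

In the coded caching model of Maddah-Ali and Niesen \cite{MN}, users fill their caches in a \textit{placement phase}, before their demands are known. In the \textit{delivery phase}, one coded broadcast serves all of them. For equal cache capacities, the least possible length of this broadcast under uncoded placement is known exactly \cite{WTP,YMA}. The converse is obtained by averaging acyclic index coding bounds over the orderings of the users.

Much less is known when the capacities differ. Wang \textit{et al.} \cite{Wang} adapted the decentralized scheme of \cite{MNdec} to this case. Mohammadi Amiri, Yang and G\"und\"uz \cite{AYG} improved its delivery phase for networks with more users than files, and strengthened the cut-set bound. They found a large gap between their upper and lower bounds, and asked for it to be narrowed from both sides. That question is the starting point of this paper.

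Lower rates are possible when the placement is designed for the capacity vector. Such designs include layered schemes \cite{YG}, optimized placements \cite{DY}, and an explicit scheme for two capacities \cite{AOJ}. The closest work to ours is that of Ibrahim, Zewail and Yener \cite{IZY}. They optimized uncoded placement and XOR delivery by a linear program of size exponential in $K$, and extended the acyclic bound to unequal capacities. They proved that the two agree for three users, and when the total cache capacity is at most one library or at least $K-1$ libraries. They also observed agreement in their numerical experiments. Exact results are further known for two users \cite{Cao} and, under uncoded placement, when one of two groups has no cache \cite{LE}. Coded placement can lower the rate when the library is small \cite{IZYcoded}. To our knowledge, the trade-off under uncoded placement has remained open even for two capacities.

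This paper makes three contributions. None of them restricts the delivery phase.
\begin{itemize}
\item For two capacities and $N\ge K$, we find the exact trade-off under uncoded placement, for all group sizes and all capacities (Theorem~\ref{ThmTwo}).
\item For arbitrary capacities and any $N$ and $K$, we give a recursive lower bound for linear placements, including those that code across files (Theorem~\ref{ThmLB}).
\item For $N\ge K$ and placements that encode each file separately and linearly, we show that this bound is attained on explicit $K$-dimensional simplices of capacity vectors (Theorem~\ref{ThmNear}). All $K$ capacities may be distinct there.
\end{itemize}
Theorems~\ref{ThmTwo} and~\ref{ThmNear} cannot be obtained from the acyclic bound: Section~\ref{Num} gives a six-user network in which that bound is strictly below the optimum.

The converse assigns weights to the contents of the library and lowers them user by user. After each user, submodularity is used to restore a nested structure. Submodularity is the basis of the polymatroid bound in index coding \cite{Arb}, and our weighted entropy is a Lov\'asz extension \cite{Lovasz}. The triangular coefficients of our explicit bound also occur in converses for linear regenerating codes \cite{PK,Tian}. The proofs below do not rely on those results.

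Section~\ref{Model} describes the model. Section~\ref{Results} presents the scheme and the theorems, Section~\ref{Num} gives numerical examples, and Section~\ref{Conc} lists what remains open. The proofs are in the Appendices.

\textit{Notations:} We write $[i:j]=\{i,\dots,j\}$ and $(x)^+=\max\{x,0\}$. Bitwise XOR is denoted by $\oplus$. Entropies are in bits, and vector spaces are over $\mathbb F_2$ unless stated otherwise.

\section{System Model}\label{Model}

The library consists of independent files $W_1,\dots,W_N$, each uniform on $\mathbb F_2^F$. User $U_k$, $k\in[1:K]$, stores a function $Z_k$ of the library of at most $M_kF$ bits. We set $q_k=M_k/N$ and label the users so that
\[
0\le q_1\le\cdots\le q_K\le1 .
\]
The placement may depend on $q=(q_1,\dots,q_K)$. Given the demands $d\in[1:N]^K$, the server broadcasts a function $X$ of the library of at most $RF$ bits. User $U_k$ estimates $W_{d_k}$ from $Z_k$, $X$ and $d$.

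\begin{definition}
A placement is \emph{linear} if every $Z_k$ is a linear function of the library. It is \emph{separate linear} if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, with $Z_{k,i}$ a linear function of $W_i$. It is \emph{uncoded} if every $Z_k$ is a subset of the library bits.
\end{definition}

\begin{definition}
A rate $R$ is achievable with a class of placements if, for every $\varepsilon>0$ and all large $F$, some code with a placement in that class has error probability below $\varepsilon$ for every $d$. The infima of the achievable rates for the three classes are denoted by $\Rl(q)\le\Rs(q)\le\Ru(q)$.
\end{definition}

The encoder and the decoders need not be linear. Lower bounds on these rates also apply to random, and hence decentralized, placements of the same class, because a good realization of the placement can be fixed.

Let $\RM$ be the piecewise linear function through the points
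\[
\Big(\frac tK,\ \frac{K-t}{t+1}\Big),\qquad t\in[0:K],
\]
extended by zero beyond $1$. It is convex, and it is the rate of the scheme of \cite{MN} for equal capacities.

\section{The Staircase Scheme and the Lower Bound}\label{Results}

\subsection{Two Cache Capacities}

Let $K=n+m$ with $n,m\ge1$. The first $n$ users, called \emph{small}, have normalized capacity $\qS$. The other $m$ users, called \emph{large}, have normalized capacity $\qL\ge\qS$.

\begin{exmp}\label{Ex}
Let $n=2$, $m=3$, $\qS=1/5$ and $\qL=2/5$. Split file $W_i$ into five equal parts $W_{i,1}$, $W_{i,2}$, $W_{i,34}$, $W_{i,35}$, $W_{i,45}$, each cached by the users in its second index. The server sends
\[
W_{d_3,45}\oplus W_{d_4,35}\oplus W_{d_5,34}
\quad\text{and}\quad W_{d_1,2}\oplus W_{d_2,1}.
\]
A small user $U_j$ still needs three parts, each cached by two large users. Cut each of them in half and assign one half to each of these two users. For every small $j$ and large $k$, the server sends the XOR of $W_{d_k,j}$ with the concatenation of the two halves of $W_{d_j}$ assigned to $U_k$. These eight messages serve all users, at rate $8/5$.
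\end{exmp}

In general, a bit that is cached by more small users is cached by fewer large users. A \emph{staircase} consists of integers $0\le s_0\le s_1\le n$ and
\[
m\ge b_{s_0}>b_{s_0+1}>\cdots>b_{s_1}\ge0,
\]
such that $s_0=0$ or $b_{s_0}=m$. Put $b_{s_1+1}=-1$, and let
\[
\rho(b)=\frac{m-b}{b+1},\qquad b\in[0:m].
\]
Let $a_{s_0},\dots,a_{s_1}$ be the positive numbers with sum one that satisfy
\begin{equation}\label{Balance}
a_s\,\rho(b_s)=a_{s-1}\frac{n-s+1}{s},\qquad s_0<s\le s_1 .
\end{equation}

\underline{\textbf{Placement phase:}} File $W_i$ is split into subfiles $W_{i,\cS,\cB}$. Here $\cS$ is a set of $s\in[s_0:s_1]$ small users, and $\cB$ is a set of $b_s$ large users. The subfile has $a_sF/\big(\binom ns\binom m{b_s}\big)$ bits and is cached by the users in $\cS\cup\cB$. Rounding affects $o(F)$ bits and is ignored.

\underline{\textbf{Delivery phase:}} For each small user $j\notin\cS$, divide $W_{d_j,\cS,\cB}$ into equal pieces, one for each $\cC\subseteq\cB$ with $|\cC|=b_{s+1}+1$. This is possible since $b_{s+1}<b_s$. Let $P_{j,\cS\cup\{j\},\cC}$ be the concatenation, over all $\cB\supseteq\cC$, of the pieces labelled $\cC$. It has $a_sF/\big(\binom ns\binom m{b_{s+1}+1}\big)$ bits.

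For each $s\in[s_0:s_1+1]$, each set $\cS$ of $s$ small users, and each set $\cC$ of $b_s+1$ large users, the server sends
\begin{equation}\label{Message}
\bigoplus_{k\in\cC}W_{d_k,\cS,\cC\setminus\{k\}}\ \oplus\ \bigoplus_{j\in\cS}P_{j,\cS,\cC}.
\end{equation}
For $s=s_0$, either $\cS$ is empty or there is no such $\cC$. For $s=s_1+1$, the set $\cC$ is empty. For the other values of $s$, all terms have the same length by \eqref{Balance}. Each user in $\cS\cup\cC$ has cached every term except its own, and so recovers that term. Every requested bit that is not cached is delivered once.

\underline{\textbf{Delivery rate analysis:}} A staircase uses the normalized capacities $\frac1n\sum_ssa_s$ and $\frac1m\sum_sb_sa_s$, and has rate
\begin{equation}\label{Rate}
\sum_{s=s_0}^{s_1}a_s\rho(b_s)+a_{s_1}\frac{n-s_1}{s_1+1}.
\end{equation}
Let $\Rst(\qS,\qL)$ be the least rate obtained by memory sharing among staircases with capacities at most $\qS$ and $\qL$.

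\begin{theorem}\label{ThmTwo}
For all $n,m\ge1$, $N\ge n+m$ and $0\le\qS\le\qL\le1$, the optimal rate under uncoded placement is $\Ru=\Rst(\qS,\qL)$. It also equals
\begin{equation}\label{LP}
R_{\rm LP}=\min\ \sum_{s=0}^n\max\{A_s,B_s\},
\end{equation}
where $B_0=0$ and
\[
A_s=\sum_{b=0}^m\frac{m-b}{b+1}\,a_{s,b},\qquad
B_s=\frac{n-s+1}{s}\sum_{b=0}^ma_{s-1,b}.
\]
The minimum is over the probability distributions $(a_{s,b})$ on $[0:n]\times[0:m]$ with $\sum sa_{s,b}\le n\qS$ and $\sum ba_{s,b}\le m\qL$.
\end{theorem}

\begin{proof}
See Appendix~\ref{AppTwo}.
\end{proof}

\underline{\textbf{Comparison with the state-of-the-art:}} The staircase $b_s=t-s$, with $s_0=(t-m)^+$ and $s_1=\min\{t,n\}$, is the scheme of \cite{MN}. When $b_s$ drops by more than one, a message ignores part of the side information of the large users. This device is due to \cite{IZY}, and every staircase is a feasible point of the linear program there. Theorem~\ref{ThmTwo} therefore proves that, for two capacities and $N\ge K$, that program is optimal among all codes with uncoded placement. It also reduces the program to one with $O(nm)$ variables.

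\begin{remark}
The rate $\Rst$ can be attained without user identities, if $n$ and $m$ are known and linear placement is allowed. Over a large field $\mathbb F$ of characteristic two, regard the fraction $a_s$ of each file as a list of linear functionals on $\Lambda^s\mathbb F^n\otimes\Lambda^{b_s}\mathbb F^m$. A small user draws a random $v\in\mathbb F^n$ and stores their restrictions to $(v\wedge\Lambda^{s-1}\mathbb F^n)\otimes\Lambda^{b_s}\mathbb F^m$. A large user does the same in the second factor. With probability tending to one as $|\mathbb F|\to\infty$, the vectors drawn form bases of $\mathbb F^n$ and $\mathbb F^m$. In the induced coordinates, the caches are those of the staircase. The vectors are announced with the demands. Coded placement is used for related purposes in \cite{RMM,Tun}.
\end{remark}

\subsection{Lower Bound for Arbitrary Cache Capacities}

Give the cache of $U_k$ a price $\lambda_k\ge0$. For $w\ge0$, define $G_{K+1}(w)=0$ and
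\begin{multline}\label{Rec}
G_k(w)=\max_{0\le v\le w}\min\big\{w-v+G_{k+1}(w),\\ \lambda_k+G_{k+1}(v)\big\}.
\end{multline}
Define also the weighted mean capacity
\[
\bar q=\frac{2}{K(K+1)}\sum_{k=1}^K(K-k+1)\,q_k .
\]

\begin{theorem}\label{ThmLB}
Let $w>0$ and $\lambda_1,\dots,\lambda_K\ge0$. For separate linear placement and $N\ge K$,
\begin{equation}\label{LBsep}
w\Rs(q)+\sum_{k=1}^K\lambda_kq_k\ge G_1(w).
\end{equation}
For linear placement and any $N$ and $K$,
\begin{equation}\label{LBlin}
w\Rl(q)+\sum_{k=1}^K\lambda_k\Big(q_k+\frac1N\Big)\ge G_1(w).
\end{equation}
In particular, $\Rs(q)\ge\RM(\bar q)$ for $N\ge K$, and $\Rl(q)\ge\RM(\bar q+1/N)$ for every $N$.
\end{theorem}

\begin{proof}
See Appendix~\ref{AppLB}.
\end{proof}

The next theorem shows that the weights in $\bar q$ are exact.

\begin{theorem}\label{ThmNear}
Let $K\ge2$ and $t\in[0:K-2]$. There is an explicit $K$-dimensional simplex $\Sigma_t$ of ordered capacity vectors with the following properties.
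\begin{enumerate}
\item If $t<Kp<t+1$, then $\Sigma_t$ contains every ordered vector $q$ that is sufficiently close to $(p,\dots,p)$.
\item If $q\in\Sigma_t$ and $N\ge K$, then
\[
\Ru(q)=\Rs(q)=\RM(\bar q).
\]
\item If $q\in\Sigma_t$, then for every $N$,
\[
\RM(\bar q+1/N)\le\Rl(q)\le\RM(\bar q).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{AppNear}.
\end{proof}

For $t=0$ and for $K\le3$, the value of $\Ru$ is that of \cite{IZY}. Theorem~\ref{ThmNear} covers the profile $M_k=\alpha^{K-k}M_{\max}$ studied in \cite{AYG}, provided that $KM_{\max}/N$ is a non-integer below $K-1$ and $\alpha\le1$ is close enough to one.

\section{Numerical Results}\label{Num}

Table~\ref{Tab} compares the optimum with the cut-set bound for large $N$, which is $\max_ss(1-\sum_{k\le s}q_k)$, and with the decentralized rate $\sum_i\prod_{j\le i}(1-q_j)$ of \cite{Wang,AYG} for $N\ge K$.

\begin{table}[!ht]
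\centering
\caption{Delivery rates of three networks}\label{Tab}
\begin{tabular}{ccccc}
\hline
$(n,m)$ & $(\qS,\qL)$ & Cut-set & $\Ru$ & Decentralized\\
\hline
$(2,3)$ & $(1/5,\,2/5)$ & $1.2$ & $8/5$ & $2.193$\\
$(5,1)$ & $(1/5,\,1/3)$ & $1.2$ & $20/9$ & $2.908$\\
$(2,5)$ & $(1/4,\,2/5)$ & $1$ & $3/2$ & $2.091$\\
\hline
\end{tabular}
\end{table}

The first network is Example~\ref{Ex}, for which $\RM(\bar q)=8/5$.

The second network shows that the acyclic bound is not tight. Here $\bar q=13/63$ and $\RM(\bar q)=20/9$. This rate is achieved by sharing the staircase points $(\qS,\qL,R)=(\frac16,\frac16,\frac52)$, $(\frac13,\frac13,\frac43)$ and $(\frac15,1,2)$ with weights $\frac23$, $\frac16$ and $\frac16$.

For a given placement and a given ordering of the users, the acyclic bound is the average, over the bits, of the number of users that precede the first user caching the bit. The bound of \cite[Theorem~1]{IZY} is at most the maximum of this quantity over the orderings, for any feasible placement. Let each small user alone cache a fraction $2/15$ of every file, and let each small user share a further $1/15$ with the large user. This placement is feasible. If $i\in[0:5]$ users precede the large user, the average is
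\[
\frac{2}{15}(15-i)+\frac1{15}\Big(\binom i2+i(5-i)\Big)\le\frac{11}5<\frac{20}9 .
\]
So the agreement observed numerically in \cite{IZY} does not hold in general.

In the third network, the staircase $(b_0,b_1)=(3,1)$ has rate $3/2$. It is optimal by Lemma~\ref{LemGroup} below, with $w=10$, $\lambda=14$ and $(c_1,c_2)=(7,10)$. Here $\RM(\bar q)=35/24$, so the weighted mean does not always determine the rate.

\section{Conclusions}\label{Conc}

For two cache capacities, uncoded placement and $N\ge K$, the upper and lower bounds on the delivery rate now coincide. For any number of capacities, they coincide on the simplices of Theorem~\ref{ThmNear}. There, separate linear placement gives no gain when $N\ge K$, and linear coding across files saves at most one file of memory per user.

We have not determined the trade-off for three or more capacities outside these simplices, or the exact rate for $N<K$. We also do not know whether Theorem~\ref{ThmTwo} extends to separate linear placement. Our lower bounds do not cover nonlinear placement.

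\appendices

\section{Proof of Theorem \ref{ThmLB}}\label{AppLB}

\subsection{The Recursion}

Let $\Gamma_k(w)=w+G_{k+1}(w)$, and put
\[
\varphi_k(w)=\Gamma_k^{-1}\big((\Gamma_k(w)-\lambda_k)^+\big),\qquad
\theta_k(w)=w-\varphi_k(w).
\]

\begin{lemma}\label{LemRec}
The functions $G_k$, $\varphi_k$ and $\theta_k$ are continuous, piecewise linear and nondecreasing, and they vanish at zero. Moreover, $G_k$ is concave, and
\begin{equation}\label{Two}
G_k(w)=\theta_k(w)+G_{k+1}(w)\le\lambda_k+G_{k+1}(\varphi_k(w)).
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $k$. By the induction hypothesis, $\Gamma_k$ is a concave, increasing, piecewise linear bijection of $[0,\infty)$. The minimum in \eqref{Rec} is jointly concave in $(w,v)$, so $G_k$ is concave.

The first term of that minimum decreases in $v$, and the second is nondecreasing. The first is at most the second exactly when $\Gamma_k(w)-\Gamma_k(v)\le\lambda_k$. Hence $v=\varphi_k(w)$ attains the maximum, which gives \eqref{Two}.

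Clearly $\varphi_k$ is nondecreasing. While $\Gamma_k(w)\le\lambda_k$, we have $\theta_k(w)=w$. After that, $\theta_k(w)$ is the length of the interval ending at $w$ on which $\Gamma_k$ grows by $\lambda_k$. This length is nondecreasing because $\Gamma_k$ is concave. The remaining claims follow from \eqref{Two}.
\end{proof}

For an integer $m\ge1$, let $\Delta$ be the continuous function that vanishes for $z\le0$ and has slope $\min\{\lfloor z\rfloor,m\}+1$ for $z>0$. Thus $\Delta(b)=\binom{b+1}2$ for $b\in[0:m+1]$. Define $g_m$ on $[0,\infty)$ by
\begin{equation}\label{Defg}
g_m(\Delta(z))=(m+1)z-\Delta(z),\qquad z\ge0 .
\end{equation}
Computing each linear piece gives
\begin{equation}\label{gMin}
g_m(w)=\min_{b\in[0:m]}\Big\{\frac{m-b}{b+1}\,w+\frac{m+1}2\,b\Big\},
\end{equation}
and for $w=\Delta(z)$ the minimum is attained at $b=\min\{\lfloor z\rfloor,m\}$. In particular, $g_m$ is concave and nondecreasing.

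\begin{lemma}\label{LemTri}
If the last $m$ users have prices $m,m-1,\dots,1$, then $G_{K-m+1}\ge g_m$.
\end{lemma}

\begin{proof}
We claim that, for all integers $b\ge0$,
\[
G_{K-m+1}\Big(\tbinom{b+1}2\Big)\ge(m+1)b-\tbinom{b+1}2 .
\]
This is clear if $m=0$ or $b=0$. Otherwise take $v=\binom b2$ in \eqref{Rec}. By induction on $m$, the two terms are at least $b+mb-\binom{b+1}2$ and $m+m(b-1)-\binom b2$. Both equal the claimed value.

The function $g_m$ interpolates these values linearly for $b\in[0:m]$, and is constant afterwards. The lemma follows because $G_{K-m+1}$ is concave and nondecreasing.
\end{proof}

\subsection{Weightings}

Fix a code with linear placement and error probability below $\varepsilon$, and put $\delta=\varepsilon+1/F$. We identify a subspace $V$ of the linear forms on the library with the random variable that lists their values. Thus $Z_k$ and $W_i$ are subspaces. For a demand vector $d$, let
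\[
r(V)=H(X\mid V),\qquad Y_k=Z_k+W_{d_k}.
\]
Two subspaces $V$ and $V'$ are independent given $V\cap V'$. Hence $I(X;V'\mid V)\ge I(X;V'\mid V\cap V')$, that is,
\begin{equation}\label{Sub}
r(V\cap V')+r(V+V')\le r(V)+r(V').
\end{equation}
Also $r(V)-r(V+Y_k)\ge I(X;W_{d_k}\mid V+Z_k)$. By Fano's inequality,
\begin{multline}\label{Fano}
r(V)-r(V+Y_k)\\ \ge\dim(V+Y_k)-\dim(V+Z_k)-\delta F .
\end{multline}

A \emph{weighting} of a vector space is a family $\bV=(V_x)_{x\ge0}$ obtained by giving the vectors of a basis weights in $[0,w]$, and letting $V_x$ be the span of those of weight at most $x$. For a continuous piecewise linear $f$ with $f(0)=0$, let
\[
\langle f,\bV\rangle=\int_0^\infty f'(x)\codim V_x\,dx .
\]
This is the sum of $f$ over the weights of the basis vectors. For a weighting of the whole library, let
\[
\hat r(\bV)=\int_0^\infty r(V_x)\,dx .
\]
Both integrands vanish for $x\ge w$.

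Let $Y$ be a subspace. A chain of subspaces and one further subspace always have a common adapted basis. We may therefore assume that $Y$ is spanned by some of the basis vectors. Setting their weights to zero gives the weighting $\bV+Y=(V_x+Y)_{x\ge0}$. Replacing instead each of their weights $x$ by $\varphi_k(x)$ gives a weighting $\bV'$, which we call the \emph{$k$-lowering of $\bV$ along $Y$}.

Apply the inequality in \eqref{Two} to the basis vectors in $Y$, and the equality to the others. This gives
\begin{equation}\label{Pot}
\langle\theta_k,\bV+Y\rangle\ge\langle G_k,\bV\rangle-\langle G_{k+1},\bV'\rangle-\lambda_k\dim Y .
\end{equation}

\begin{lemma}\label{LemStep}
Let $\bV$ be a weighting of the library, and let $\bV'$ be its $k$-lowering along $Y_k$. Then
\[
\hat r(\bV)-\hat r(\bV')\ge\langle\theta_k,\bV+Z_k\rangle-\langle\theta_k,\bV+Y_k\rangle-w\delta F .
\]
\end{lemma}

\begin{proof}
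Every $y>0$ equals $\varphi_k(x)$ for a unique $x\ge y$. For this $x$ we have
\[
V'_y=(V_y+Y_k)\cap V_x,\qquad (V_y+Y_k)+V_x=V_x+Y_k .
\]
By \eqref{Sub},
\[
r(V'_y)\le r(V_y+Y_k)+r(V_x)-r(V_x+Y_k).
\]
Integrate over $y>0$, and substitute $dy=\varphi_k'(x)\,dx$ in the last two terms. Since $\varphi_k'+\theta_k'=1$, we obtain
\[
\hat r(\bV)-\hat r(\bV')\ge\int_0^w\theta_k'(x)\big[r(V_x)-r(V_x+Y_k)\big]dx .
\]
Now use \eqref{Fano} and $0\le\theta_k'\le1$.
\end{proof}

\subsection{Linear Placement}

Let $d_1,\dots,d_K$ be independent and uniform on $[1:N]$. Let $\bV^1$ have all weights equal to $w$, and let $\bV^{k+1}$ be the $k$-lowering of $\bV^k$ along $Y_k$. Then $\bV^k$ depends on the demands only through $d_1,\dots,d_{k-1}$.

The files span the library. So every subspace $V$ satisfies
\[
\sum_{i=1}^N\big[\dim(V+W_i)-\dim V\big]\ge\codim V .
\]
Apply this to $V=V^k_x+Z_k$ and average Lemma~\ref{LemStep} over the demands:
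\begin{align*}
\mathbb E\big[\hat r(\bV^k)-\hat r(\bV^{k+1})\big]+w\delta F
&\ge\tfrac1N\,\mathbb E\langle\theta_k,\bV^k+Z_k\rangle\\
&\ge\tfrac1N\,\mathbb E\langle\theta_k,\bV^k+Y_k\rangle .
\end{align*}
Insert \eqref{Pot}, with $\dim Y_k\le(M_k+1)F$, and sum over $k$. Both sides telescope. We have $\hat r(\bV^1)=wH(X)\le wRF$ and $\langle G_1,\bV^1\rangle=NFG_1(w)$. Letting $\delta\to0$ proves \eqref{LBlin}.

\subsection{Separate Linear Placement}

Let $N\ge K$. From now on, $\mathbb E$ denotes the average over the $N$ demand vectors $d_k\equiv k+j \pmod N$, $j\in[1:N]$. In each of them the demands are distinct, and each $d_k$ is uniform. The next lemma is stated in the form needed for Appendix~\ref{AppTwo}.

\begin{lemma}\label{LemSep}
Let the placement be separate linear, and let $n\in[0:K-1]$. Fix a weighting $\bV_i$ of each file $W_i$. For each $d$, let $\bV^d$ be a direct sum of weightings of the files, whose component on $W_{d_k}$ is $\bV_{d_k}$ for every $k>n$. Then
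\[
\mathbb E\,\hat r(\bV^d)\ge\frac1N\sum_{i=1}^N\langle G_{n+1},\bV_i\rangle-F\sum_{k>n}\lambda_kq_k-Kw\delta F .
\]
\end{lemma}

\begin{proof}
Put $\bV_i^{n+1}=\bV_i$, and let $\bV_i^{k+1}$ be the $k$-lowering of $\bV_i^k$ along $Z_{k,i}$. These weightings do not depend on $d$.

For fixed $d$, lower $\bV^d$ successively along $Y_{n+1},\dots,Y_K$. Each lowering acts file by file. As the demands are distinct, the component on $W_{d_k}$ just before step $k$ is $\bV^k_{d_k}$. The subspaces $Z_k$ and $Y_k$ differ only on this file. Hence Lemma~\ref{LemStep} gives
\[
\hat r(\bV^d)\ge\sum_{k>n}\langle\theta_k,\bV^k_{d_k}+Z_{k,d_k}\rangle-Kw\delta F .
\]
Average over $d$ and apply \eqref{Pot} within each file. The sum over $k$ telescopes, and $\sum_i\dim Z_{k,i}\le Nq_kF$.
\end{proof}

Taking $n=0$ and all weights equal to $w$ proves \eqref{LBsep}.

Finally, take $\lambda_k=K-k+1$ and $w=\binom{t+2}2$, where $t\in[0:K-1]$. By Lemma~\ref{LemTri}, $R=\Rs(q)$ satisfies
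\begin{equation}\label{Line}
\binom{t+2}2R+\binom{K+1}2\bar q\ \ge\ (t+1)K-\binom{t+1}2 .
\end{equation}
The boundary of \eqref{Line} is the line through the corner points of $\RM$ with indices $t$ and $t+1$. Hence $\Rs(q)\ge\RM(\bar q)$. In the same way, \eqref{LBlin} gives $\Rl(q)\ge\RM(\bar q+1/N)$.

\section{Proof of Theorem \ref{ThmTwo}}\label{AppTwo}

We first derive a family of lower bounds by treating the small users simultaneously. We then show that, at all relevant prices, a staircase meets one of these bounds.

Write $g=g_m$, and fix $w>0$ and $\lambda>0$. For a sequence $c_0=0$, $c_1,\dots,c_n\in[0,w]$, put $u_s=c_{s+1}/(s+1)$ for $s<n$, put $u_n=0$, and let
\[
J_s=(n-s)u_s+g(w-c_s)+\lambda s,\qquad s\in[0:n].
\]
Call the sequence \emph{regular} if $c_s$ is nondecreasing and $u_s$ is nonincreasing.

\subsection{A Family of Lower Bounds}

\begin{lemma}\label{LemGroup}
For every regular sequence, both $R=\Ru$ and $R=R_{\rm LP}$ satisfy
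\begin{equation}\label{GroupBound}
wR+\lambda n\qS+\frac{m+1}2\,m\qL\ \ge\ \min_sJ_s .
\end{equation}
\end{lemma}

\begin{proof}
For $R_{\rm LP}$, use $w\max\{A_s,B_s\}\ge(w-c_s)A_s+c_sB_s$ and the two capacity constraints. By \eqref{gMin}, the resulting coefficient of $a_{s,b}$ is at least $J_s$.

Now consider a code with uncoded placement, and fix distinct demands. For a library bit $e$, let $s(e)$ be the number of small users that cache it. Let its \emph{level} $\ell(e)$ be the number of small users $j$ with $e\in Y_j$. Order the bits by nondecreasing level, and define
\[
\iota(e)=I(X;e\mid\text{all bits after }e).
\]
Then $\sum_e\iota(e)=H(X)$. Let $E_s$ be the span of the bits of level greater than $s$. Since the bits are independent, conditioning on additional bits other than $e$ cannot decrease the information between $X$ and $e$. The chain rule therefore gives, for each small user $j$,
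\[
\sum_{e\in Y_j,\ \ell(e)\le s}\iota(e)\ \ge\ r(E_s)-r(E_s+Y_j).
\]
Let $D_j$ be the set of bits of $W_{d_j}$ that $U_j$ does not cache. On $D_j$ we have $\ell(e)=s(e)+1$. By \eqref{Fano}, the right side is at least
\[
\big|\{e\in D_j:\ s(e)<s\}\big|-\delta F .
\]
Multiply by $u_{s-1}-u_s\ge0$, and sum over $s\in[1:n]$ and $j\in[1:n]$. A bit of level $\ell\ge1$ receives the coefficient $\ell u_{\ell-1}=c_\ell$ on the left. Hence
\begin{equation}\label{Small}
\sum_ec_{\ell(e)}\,\iota(e)\ge\sum_{j=1}^n\sum_{e\in D_j}u_{s(e)}-nw\delta F .
\end{equation}
The average of the double sum over the cyclic demands is $\frac1N\sum_e(n-s(e))u_{s(e)}$.

Let $\bV^d$ give the bit $e$ the weight $w-c_{\ell(e)}$. These weights are nonincreasing along the order, so each $V^d_x$ is spanned by a final segment of it. By the chain rule,
\begin{equation}\label{Rest}
\sum_e(w-c_{\ell(e)})\,\iota(e)=\hat r(\bV^d).
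\end{equation}
On the files demanded by large users we have $\ell(e)=s(e)$, which does not depend on $d$. Give the large users the prices $m,\dots,1$. Lemmas~\ref{LemTri} and~\ref{LemSep} then give
\[
\mathbb E\,\hat r(\bV^d)\ge\frac1N\sum_eg(w-c_{s(e)})-\binom{m+1}2\qL F-Kw\delta F .
\]
The left sides of \eqref{Small} and \eqref{Rest} add up to $wH(X)\le wRF$. Add them, average over $d$, and use $\sum_es(e)\le Nn\qS F$. Letting $\delta\to0$ gives \eqref{GroupBound}.
\end{proof}

\subsection{A Matching Staircase}

Let $\lambda^*=m+(n+1)/2$.

\begin{lemma}\label{LemMatch}
If $\lambda\ge\lambda^*$, then there are a regular sequence and a staircase whose capacities and rate satisfy \eqref{GroupBound} with equality.
\end{lemma}

\begin{proof}
Extend $g$ by zero to negative arguments. For a real number $J$, put $c_0=0$ and
\begin{equation}\label{Shoot}
c_{s+1}=\frac{s+1}{n-s}\big(J-\lambda s-g(w-c_s)\big)^+,\qquad s<n .
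\end{equation}
Call $J$ admissible if all $c_s\le w$ and $J_n\ge J$. The admissible set is closed and bounded above. It contains $g(w)$, where all $c_s=0$ and all these inequalities are strict.

Take the largest admissible $J$. Then $J>g(w)$, so $c_1>0$. By maximality and continuity,
\begin{equation}\label{End}
\text{some $c_s$ equals $w$,}\quad\text{or}\quad J_n=J .
\end{equation}
Let $s_1$ be the largest index with $c_0,\dots,c_{s_1}<w$.

\emph{Step 1: $c_s>c_{s-1}$ for $1\le s\le\min\{s_1+1,n\}$.}
Suppose that $s$ is the first index at which this fails. Then $s\ge2$, and $c=c_{s-1}$ lies in $(0,w)$. The function
\[
\Psi(i)=\frac{n-i}{i+1}\,c+g(w-c)+\lambda i
\]
is strictly convex. From \eqref{Shoot}, $c_{s-2}<c$ gives $\Psi(s-2)\le J$, and $c_s\le c$ gives $\Psi(s-1)\ge J$. Hence $\Psi(i)>J$ for all $i\ge s$. By \eqref{Shoot} and induction, $c_i\le c$ for all $i\ge s$. Then $J_n\ge\Psi(n)>J$, which contradicts \eqref{End}.

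It follows that $J_s=J$ for all $s\le s_1$.

If $s_1<n$, then $c_{s_1+1}=w$, and we redefine $c_s=w$ for all larger $s$. For $s>s_1$ we then have $J_s=\psi(s)$, where
\[
\psi(s)=\frac{n-s}{s+1}\,w+\lambda s .
\]
Here $\psi(s_1)\le J_{s_1}=J$, and $\psi(s_1+1)\ge J$ by admissibility. Since $\psi$ is convex, $J_s\ge J$ for all $s$.

\emph{Step 2: two identities.}
Define $z_s\ge0$ by $\Delta(z_s)=w-c_s$. For $s\in[1:n]$, put
\begin{align*}
\tau_s&=c_s-c_{s-1},&\gamma_s&=g(w-c_{s-1})-g(w-c_s),\\
h_s&=z_{s-1}-z_s,& y_s&=u_{s-1}-u_s,
\end{align*}
and let $y_0=0$. By \eqref{Defg}, $(m+1)h_s=\tau_s+\gamma_s$. Also $\tau_s=u_{s-1}-(s-1)y_{s-1}$. Consequently,
\begin{align}
J_s-J_{s-1}&=\lambda-(m+1)h_s\nonumber\\
&\qquad-(n-s)y_s-(s-1)y_{s-1},\label{IdA}\\
\tau_s-\tau_{s+1}&=(s+1)y_s-(s-1)y_{s-1}.\label{IdB}
\end{align}
Identity \eqref{IdA} holds for $s\in[1:n]$, and \eqref{IdB} for $s\in[1:n-1]$.

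\emph{Step 3: the sequence is regular.}
We must show that $y_s\ge0$. This is clear for $s=n$ and for $s>s_1$. Call $s\in[1:n-1]$ \emph{bad} if $y_s<0$ and $\tau_{s+1}>\tau_s$. By \eqref{IdB}, the first index with $y_s<0$ would be bad.

Let $s$ be bad. Then $s\le s_1$, so $J_{s-1}=J_s\le J_{s+1}$. Since $g$ is concave and nondecreasing, $\gamma_{s+1}\ge\gamma_s$. Hence $(m+1)(h_{s+1}-h_s)\ge\tau_{s+1}-\tau_s$. By \eqref{IdA} and \eqref{IdB},
\begin{align*}
(n-s-1)y_{s+1}+sy_s&\le\lambda-(m+1)h_{s+1}\\
&\le\lambda-(m+1)h_s+\tau_s-\tau_{s+1}\\
&=(n+1)y_s .
\end{align*}
Thus $(n-s-1)y_{s+1}\le(n-s+1)y_s<0$. This forces $s+1\le n-1$ and $y_{s+1}<y_s$. By \eqref{IdB}, $s+1$ is bad as well. So there is no largest bad index, and hence no bad index.

\emph{Step 4: $h_s\ge1$ for $s\in[1:s_1]$.}
Put $\xi_s=y_s-\frac12$ and
\[
\beta_s=\lambda-\lambda^*+(m+1)(1-h_s).
\]
For $s\in[1:s_1]$, identity \eqref{IdA} reads
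\begin{equation}\label{IdC}
(n-s)\xi_s+(s-1)\xi_{s-1}=\beta_s .
\end{equation}
If also $s<n$, then \eqref{IdB} gives
\begin{align}
(n+1)\xi_s&=\beta_s+\tau_s-\tau_{s+1}-1\label{IdD}\\
&=\beta_{s+1}+\gamma_{s+1}-\gamma_s-1 .\label{IdE}
\end{align}
We use the following property of $\Delta$. For $0\le h\le1$ and almost every real $z$,
\begin{equation}\label{Slope}
\Delta'(z+h)\le\Delta'(z)+1 .
\end{equation}

Call $s\in[1:s_1]$ \emph{short} if $h_s<1$, and either $s=1$ or $h_s\le h_{s-1}$. The first index with $h_s<1$ would be short.

Let $s$ be short. Then $\beta_s>0$, because $\lambda\ge\lambda^*$. Suppose first that $s\ge2$. The number $\gamma_s$ is the integral of the nonnegative function $m+1-\Delta'$ over $[z_s,z_{s-1}]$. Shifting this interval by $h_s$ moves it into $[z_{s-1},z_{s-2}]$. So \eqref{Slope} gives $\gamma_s\le\gamma_{s-1}+1$, and \eqref{IdE} gives $(n+1)\xi_{s-1}\le\beta_s$. By \eqref{IdC},
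\[
(n-s)\xi_s\ge\frac{n-s+2}{n+1}\,\beta_s>0 .
\]
For $s=1$, this inequality follows directly from \eqref{IdC}.

Therefore $s<n$ and $(n+1)\xi_s>\beta_s$. By \eqref{IdD}, $\tau_{s+1}<\tau_s-1$. Using \eqref{Slope} again,
\[
\Delta(z_s)-\Delta(z_s-h_s)\ge\tau_s-h_s>\tau_{s+1}.
\]
Hence $\Delta(z_{s+1})>\Delta(z_s-h_s)\ge0$. This says that $s+1\le s_1$ and $h_{s+1}<h_s$, so $s+1$ is short. As in Step~3, no short index can exist.

\emph{Step 5: the staircase.}
Let $s_0$ be the last index in $[0:s_1]$ with $z_{s_0}\ge m$, or $s_0=0$ if there is none. Put $b_s=\min\{\lfloor z_s\rfloor,m\}$ for $s\in[s_0:s_1]$. By Step~4, this is a staircase. By \eqref{gMin},
\begin{multline*}
J=\sum_{s=s_0}^{s_1}a_sJ_s=\sum_{s=s_0}^{s_1}a_s\Big[\frac{n-s}{s+1}\,c_{s+1}+(w-c_s)\rho(b_s)\\
+\lambda s+\frac{m+1}2\,b_s\Big],
\end{multline*}
where the first term is absent for $s=n$. The terms containing $c_s$ with $s_0<s\le s_1$ cancel by \eqref{Balance}. Moreover, $c_{s_0}\rho(b_{s_0})=0$, and $c_{s_1+1}=w$ if $s_1<n$. By \eqref{Rate}, what remains is the left side of \eqref{GroupBound} for this staircase. Since $J=\min_sJ_s$, the lemma follows.
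\end{proof}

\subsection{Completion of the Proof}

The scheme gives $\Ru\le\Rst$. Each staircase defines a distribution $(a_{s,b})$ for which the objective in \eqref{LP} equals \eqref{Rate}. That objective is convex, so $R_{\rm LP}\le\Rst$ as well.

For $\mu_1,\mu_2\ge0$, let $\Phi(\mu_1,\mu_2)$ be the minimum of $R'+\mu_1n\qS'+\mu_2m\qL'$ over the finitely many staircase points $(\qS',\qL',R')$. Let $R$ be $\Ru$ or $R_{\rm LP}$. Apply Lemmas~\ref{LemGroup} and~\ref{LemMatch} with $w=(m+1)/(2\mu_2)$ and $\lambda=w\mu_1$. This shows that
\begin{equation}\label{Supp}
R+\mu_1n\qS+\mu_2m\qL\ge\Phi(\mu_1,\mu_2)
\end{equation}
whenever $\mu_2>0$ and
\begin{equation}\label{Cone}
(m+1)\mu_1\ge2\lambda^*\mu_2 .
\end{equation}
By continuity, \eqref{Supp} also holds for $\mu_2=0$.

Suppose that $\qS<\qL$. By linear programming duality, there are $\mu_1,\mu_2\ge0$ with
\begin{equation}\label{Dual}
\Rst+\mu_1n\qS+\mu_2m\qL=\Phi(\mu_1,\mu_2).
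\end{equation}
We show that they satisfy \eqref{Cone}. The schemes of \cite{MN} are staircases, so
\[
\Phi(\mu_1,\mu_2)\le\RM(\bar q)+(\mu_1n+\mu_2m)\bar q .
\]
By Theorem~\ref{ThmLB}, $\RM(\bar q)\le\Ru\le\Rst$. With \eqref{Dual}, this gives
\[
\mu_1n(\bar q-\qS)\ge\mu_2m(\qL-\bar q).
\]
By the definition of $\bar q$,
\[
2\lambda^*n(\bar q-\qS)=(m+1)m(\qL-\bar q)>0 .
\]
Hence \eqref{Cone} holds. Now \eqref{Supp} and \eqref{Dual} give $R\ge\Rst$.

If $\qS=\qL$, then $\Rst\le\RM(\bar q)\le\Ru$. The equality $R_{\rm LP}=\Rst$ extends to this case because the values of both linear programs are continuous in the capacities.

\section{Proof of Theorem \ref{ThmNear}}\label{AppNear}

For each $n\in[1:K-1]$, put $m=K-n$ and $s_0=(t+1-m)^+$, and define a staircase as follows.
\begin{itemize}
\item If $n>t$, take $s_1=t$ and $b_s=t+1-s$.
\item If $n\le t$, take $s_1=n$, $b_s=t+1-s$ for $s<n$, and $b_n=t-n$.
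\end{itemize}
Since $t\le K-2$, the index $s^*=\min\{t,n-1\}$ lies in $[s_0:s_1]$. In both cases $b_{s^*}=b_{s^*+1}+2$. Let $p^{(n)}\in[0,1]^K$ be the capacity vector of this staircase. Define $\Sigma_t$ as the convex hull of $p^{(1)},\dots,p^{(K-1)}$ and the two constant vectors with entries $t/K$ and $(t+1)/K$.

We first show that each of these staircases meets \eqref{Line} with equality. Let $q=p^{(n)}$, and let $\mathcal A$ be the set of users caching a uniformly chosen bit of a file. In this appendix, $\mathbb E$ averages over that bit. Let $x_{\cT}F$ be the length of the message \eqref{Message} for $\cT=\cS\cup\cC$. Then
\[
\sum_{\cT}x_{\cT}=R,\qquad\sum_{\cT}|\cT|\,x_{\cT}=K-\sum_kq_k .
\]
Let $i<j$. A bit delivered to $U_j$ is cached by $U_i$ if and only if $i$ belongs to the set $\cT$ of the message that carries it. Hence
\begin{equation}\label{Pair}
\sum_{\cT\ni i,j}x_{\cT}=\Pr\{i\in\mathcal A,\ j\notin\mathcal A\}.
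\end{equation}
Summing over $i<j$ gives
\[
\sum_{\cT}\binom{|\cT|}2x_{\cT}=\sum_i(K-i)q_i-\mathbb E\binom{|\mathcal A|}2 .
\]
In these staircases, $|\mathcal A|\in\{t,t+1\}$ and $|\cT|\in\{t+1,t+2\}$. Therefore
\begin{align*}
\tbinom{|\mathcal A|}2&=t|\mathcal A|-\tbinom{t+1}2,\\
\tbinom{|\cT|}2&=(t+1)|\cT|-\tbinom{t+2}2 .
\end{align*}
Substituting these, with $\mathbb E|\mathcal A|=\sum_kq_k$, gives equality in \eqref{Line}.

Next, let $i$ be small and $j$ large. Every bit delivered to $U_i$ in a message with $j\in\cT$ is cached by $U_j$. Since $b_{s^*}>b_{s^*+1}+1$ and $s^*<n$, a positive fraction of the bits delivered to $U_i$ are cached by $U_j$ but carried by other messages. So the left side of \eqref{Pair} is strictly less than $\Pr\{j\in\mathcal A,\ i\notin\mathcal A\}$, and hence $q_i<q_j$.

Thus $p^{(n)}$ is constant except for one positive jump $\eta_n$, between coordinates $n$ and $n+1$. It follows that the $K+1$ points defining $\Sigma_t$ are ordered vectors and are affinely independent.

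For an ordered vector $q$, the barycentric coordinate of $p^{(n)}$ is $(q_{n+1}-q_n)/\eta_n\ge0$. At $(p,\dots,p)$ with $t<Kp<t+1$, the other two coordinates are positive, and they remain positive nearby. This proves the first claim.

The scheme of \cite{MN} meets \eqref{Line} with equality at the two constant vertices. By memory sharing, equality is achieved throughout $\Sigma_t$, with uncoded placement and for every $N$. The boundary of \eqref{Line} is a supporting line of $\RM$, so $\Ru(q)\le\RM(\bar q)$ on $\Sigma_t$. Theorem~\ref{ThmLB} now gives the second and third claims.

\end{document}
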